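\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\slhc}[1]{\mathfrak{sl}(#1)}
\newcommand{\MST}[1]{\mathtt{MST}(#1)}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Minimax Properties of the Single Linkage\\ Hierarchical Clustering Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider estimating the single linkage dendrogram of an unknown metric on $n$ points from independent noisy measurements of its distances. Zhu, Guralnik, Wang, Li and Moran showed that single linkage hierarchical clustering (SLHC) of the measurements maximizes a partial likelihood that uses only the edges of a spanning tree, and they expected the full maximum likelihood estimator (MLE) to do better. We compare SLHC with all estimators that use all the data. For every noise model with monotone likelihood ratio and every $n\ge4$, the worst-case probability that SLHC misses a partition persisting over a given range of resolutions is at most $27/2$ times the minimax probability. The constant $27/2$ is best possible. With other universal constants, the same holds for any collection of ranges at once and, after a monotone recalibration, for the heights. For log-normal noise we obtain the sharp recovery threshold and the sharp minimax constant. With $N$ measurements per pair, SLHC is uniformly consistent as soon as $N\gg\log n$, whereas the full integrated MLE can get both the heights and the structure wrong throughout the range $\log n\ll N\ll n/\log n$.
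\end{abstract}

\noindent\textbf{AMS Subject Classification:} 62H30; 62C20; 62F12

\section{Introduction}

Hierarchical clustering (HC) summarizes a table of pairwise distances by a nested sequence of partitions. In phylogenetics, gene expression analysis and sensor networks the table comes from measurement, so the hierarchy computed from it is an estimate of the hierarchy of the true distances. Single linkage hierarchical clustering (SLHC) has a strong axiomatic justification~\cite{CM} and is read off a minimum spanning tree (MST)~\cite{GR}. As an estimator, however, it looks wasteful. Each merge rests on one measurement, and neither the noise model nor the triangle inequality is used.

Zhu, Guralnik, Wang, Li and Moran~\cite{Z1} formulated this estimation problem for an arbitrary unknown metric. Their main result~\cite[Theorem~3.3]{Z1} assumes that the maximum likelihood estimate of a single distance increases with the measurement, and that the maximized likelihood decreases with it. SLHC then has the same structure as the maximum partial profile likelihood estimator (MPPLE), which discards the measurements off a spanning tree, and it has the same heights if each measurement is its own estimate. They also proved consistency for a fixed number of points, and predicted that a full maximum likelihood estimator (MLE), based on an integrated likelihood, would outperform SLHC. Their companion paper~\cite{Z2} supports a version of this prediction by simulations on five points. Neither paper bounds what SLHC loses by ignoring the rest of the data.

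Other guarantees for noisy HC impose further structure on the truth. Planted hierarchical block models are studied in~\cite{BXKS}, and Krishnamurthy~\cite{K} gives minimax bounds for them as an instance of a theory of finite Gaussian families. In such a model, Ghoshdastidar, Perrot and von Luxburg~\cite[Theorem~1]{GPL} show that SLHC needs a signal-to-noise ratio of order $\sqrt{\log n}$, with constants $1/4$ and $4$ in the necessary and sufficient conditions, and that averaging methods do better when clusters are large. Other work assumes that the points are sampled from a density~\cite{CDKL,EBW} or from a metric measure space~\cite{HJM}. Huang and Ribeiro~\cite{HR} give an axiomatic treatment of distances known up to confidence intervals.

The closest results in method concern variable selection. Gao and Stoev~\cite{GS} and Butucea, Mammen, Ndaoud and Tsybakov~\cite{BMNT} show that, under a monotone likelihood ratio, selecting the $s$ most extreme observations is optimal for recovering a support of size $s$. Our basic lower bound adapts their argument to a planted partial matching (see~\cite{DWXY} for planted perfect matchings). Their exact optimality rests on the symmetry between all supports. Partitions of a metric space have no such symmetry, and exact optimality turns out to be false for SLHC.

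Here we strengthen the theorem of~\cite{Z1} from optimality for a partial likelihood to optimality, up to a universal factor in the worst-case error probability, among all estimators. As in that theorem, one part concerns the structure and one the heights. The bounds are not asymptotic, and the competitors may know the noise model and exploit the triangle inequality. For the exponential families treated in~\cite{Z1}, only the first of their two monotonicity hypotheses is needed. We also settle their prediction in the worst-case sense. SLHC can be beaten, by a factor approaching $27/2$ for log-normal noise and by no more. The full integrated MLE of~\cite{Z1}, on the other hand, can fail with probability tending to one where SLHC succeeds with probability tending to one.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:est} states and proves the main theorem and compares its hypotheses with those of~\cite{Z1}. Section~\ref{sec:cons} treats consistency as the number of points grows, and Section~\ref{sec:concl} concludes. The longer computations are in the appendices.

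\section{Preliminaries}\label{sec:prelim}

\subsection{Weights, Hierarchies and Single Linkage}

Let $O$ be a set of $n\ge4$ points, let $E=\binom O2$ be its set of edges, and put $M=|E|=\binom n2$. A \emph{weight} is a function $w:E\to(0,\infty)$. Metrics and ultra-metrics are weights satisfying the triangle and ultra-metric inequalities. We will use the fact that a weight with values in an interval $[c,2c]$ is always a metric. An edge \emph{crosses} a partition of $O$ if its ends lie in different blocks. As in~\cite{Z1}, a \emph{hierarchy} is a set of partitions totally ordered by refinement.

Let $\beta_w(r)$ be the partition into components of the graph $\{e:w_e\le r\}$. The \emph{structure} of the single linkage dendrogram of $w$ is the hierarchy $\tau(w)=\{\beta_w(r):r\ge0\}$. It always contains the two \emph{trivial} partitions, into singletons and into one block. The heights are recorded by the ultra-metric
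\begin{equation}\label{eq:sl}
\slhc{w}_{xy}=\min_{P}\ \max_{e\in P}w_e,
\end{equation}
where $P$ ranges over paths from $x$ to $y$. For every tree $T$ in the set $\MST w$ of MSTs of $w$, the path in $T$ attains this minimum, and $\beta_w(r)$ is the partition into components of $\{e\in T:w_e\le r\}$~\cite{GR}.

\begin{lemma}\label{lem:sandwich}
Let $\theta,x$ be weights, $T\in\MST\theta$, and let $h,\varphi_-,\varphi_+$ be nondecreasing functions. Suppose that $h(x_e)\ge\varphi_-(\theta_e)$ for all $e\in E$ and $h(x_e)\le\varphi_+(\theta_e)$ for all $e\in T$. Then $\varphi_-\circ\slhc\theta\le h\circ\slhc x\le\varphi_+\circ\slhc\theta$.
\end{lemma}

\begin{proof}
Nondecreasing functions commute with the minimum and maximum in~\eqref{eq:sl}, which gives the first inequality. For the second, use the path in $T$.
\end{proof}

\subsection{Persistent Partitions}

When two merge heights nearly coincide, no method can order them reliably. A worst-case theory must therefore ask only for partitions that last over some range of resolutions. A \emph{window} is a pair $(a,b)$ with $0<a<b$. A partition $R$ \emph{persists over $(a,b)$} for $\theta$ if $\beta_\theta(r)=R$ for all $r\in[a,b)$. Equivalently, each block of $R$ is connected by edges with $\theta_e\le a$, and every edge $f$ crossing $R$ has $\theta_f\ge b$.

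For a matching $H\subset E$ and a window $(a,b)$, let $\theta^H$ equal $a$ on $H$ and $b$ elsewhere. This is an ultra-metric, so $\slhc{\theta^H}=\theta^H$. The partition $R_H$ into the pairs of $H$ and the remaining singletons persists over $(a,b)$. An edge is \emph{free} if neither of its ends is covered by $H$. We will use matchings with $k$ edges and $m$ free edges, where throughout the paper
\[
k=\left\lfloor\frac{n+2}{6}\right\rfloor,\qquad m=\binom{n-2k}{2}.
\]
Note that $1\le k\le n-2$ and $1\le m\le M-1$. The following inequalities are checked in Appendix~\ref{app:arith}.

\begin{lemma}\label{lem:arith}
For all $n\ge4$,
\[
\frac Mm\cdot\frac{n-2}{k}\le\frac{27}2,\qquad
\frac Mm\left(1+\frac{n-2}k\right)\le18,\qquad
\frac Mm+\frac{n-1}k\le10.
\]
\end{lemma}

\subsection{Fibers of SLHC}

For an ultra-metric $u$ and $T\in\MST u$, let $C(T,u)$ be the set of metrics $\theta\ge u$ that agree with $u$ on $T$. It is a compact convex polytope in the $D=M-n+1$ coordinates off $T$. By~\cite[Section~2.2.3 and Appendix~A]{Z1}, the metrics with $\slhc\theta=u$ form the union of these polytopes, and such a $\theta$ lies in $C(T,u)$ for every $T\in\MST\theta\subseteq\MST u$.

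Suppose $I\subseteq E\setminus T$, and $u_e\ge c$ for every edge $e$ that meets an edge of $I$. Then
\begin{equation}\label{eq:cube}
u+[0,c]^I\subseteq C(T,u),
\end{equation}
because $u_{xz}+c\le\max(u_{xy},u_{yz})+\min(u_{xy},u_{yz})=u_{xy}+u_{yz}$ for $xz\in I$. In particular, $C(T,u)$ has positive volume.

\section{Minimax Estimation of SLHC}\label{sec:est}

\subsection{Statistical Model and Risks}

We use the model of~\cite{Z1}. The truth is an arbitrary metric $\theta$ on $O$, and the measurements $X_e$, $e\in E$, are independent with densities $G_{\theta_e}$. Each $G_a$, $a>0$, is a positive density on $(0,\infty)$, with distribution function $F_a$. Our hypothesis is the \emph{monotone likelihood ratio} property:
\begin{equation}\tag{MLR}
G_a(x)/G_b(x)\ \text{ is nonincreasing in $x$ whenever }a<b.
\end{equation}
It implies $F_a\ge F_b$ for $a<b$, since $G_a-G_b$ has integral zero and can change sign only from positive to negative. The model is a \emph{scale family} if $F_a(x)=F_1(x/a)$.

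A structure estimator $\hat\tau$ is any rule, possibly randomized, that maps $X$ to a hierarchy. For a nonempty set $\cS$ of windows, put
\[
\cR_\cS(\hat\tau)=\sup_\theta\ \PP_\theta\big(\text{some partition persisting over a window in $\cS$ is not in $\hat\tau$}\big).
\]
A natural choice is $\cS_\Delta=\{(a,b):b/a\ge e^\Delta\}$ with $\Delta>0$. If $\theta$ has $n-1$ merge heights with consecutive ratios at least $e^\Delta$, then success for $\cS_\Delta$ means exactly that $\hat\tau=\tau(\theta)$.

For the heights, a \emph{tolerance} $\varphi$ is a pair of nondecreasing functions $\varphi_-\le\varphi_+$ from $(0,\infty)$ to $[0,\infty)$. For example, $\varphi_\pm(t)=e^{\pm\epsilon}t$ prescribes a relative error. For any estimator $\hat u$ of $u=\slhc\theta$, with values in $[0,\infty]^E$, put
\[
\cR_\varphi(\hat u)=\sup_\theta\ \PP_\theta\big(\hat u_e\notin[\varphi_-(u_e),\varphi_+(u_e)]\text{ for some }e\big).
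\]
The \emph{minimax risks} $\cR^*_\cS$ and $\cR^*_\varphi$ are the infima over all estimators. These may depend on $G$, $n$, $\cS$ and $\varphi$.

\subsection{A Lower Bound for All Estimators}

Let $A_1,\dots,A_k\sim G_a$ and $B_1,\dots,B_m\sim G_b$ be independent, and define
\[
\rho(a,b)=\PP\Big(\max_iA_i>\min_jB_j\Big),\qquad \rho_\cS=\sup_{(a,b)\in\cS}\rho(a,b).
\]

\begin{proposition}\label{prop:lower}
Assume \textup{(MLR)} and fix a window $(a,b)$. Consider rules that guess a matching $H$ from a measurement of $\theta^H$.
\begin{enumerate}
\item[(a)] Every rule errs with probability at least $\rho(a,b)$ for some $H$ of size $k$.
\item[(b)] There is $t\in[0,\infty]$ such that every rule errs with probability at least
$\frac13\big[1-F_a(t)^k(1-F_b(t))^m\big]$
for some $H$ of size $k-1$, $k$ or $k+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $L=G_a/G_b$. The likelihood of $H$ is proportional to $\prod_{e\in H}L(X_e)$. In each case it suffices to bound the error of one Bayes rule.

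(a) Use the uniform prior on matchings of size $k$. Take a Bayes rule that maximizes the likelihood and breaks ties by minimizing $\sum_{e\in H}X_e$. Suppose the true matching $H$ has an edge $e$ and a free edge $f$ with $X_e>X_f$. Then $H-e+f$ is a matching, and the rule prefers it to $H$. This event has probability $\rho(a,b)$.

(b) Give each matching of size $k-1$, $k$ or $k+1$ prior mass proportional to $\lambda^{|H|}$, where $\lambda=(k+1)/m$. If $\nu_j$ is the number of matchings of size $j$, then $\nu_{j+1}/\nu_j=\binom{n-2j}2/(j+1)$ decreases in $j$. Hence $\nu_{k-1}\lambda^{k-1}\le\nu_k\lambda^k=\nu_{k+1}\lambda^{k+1}$, and size $k$ has prior probability at least $1/3$.

Take a Bayes rule that maximizes $\prod_{e\in H}\lambda L(X_e)$ and breaks ties in favour of larger matchings. The set $\{x:\lambda L(x)\ge1\}$ is an initial segment of $(0,\infty)$, and we let $t$ be its right endpoint. Suppose the true $H$ has size $k$. If $X_e>t$ for some $e\in H$, the rule prefers $H-e$. If $X_f<t$ for some free $f$, it prefers $H+f$. So it is correct with probability at most $F_a(t)^k(1-F_b(t))^m$.
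\end{proof}

\subsection{Optimality of Single Linkage}

Write $\bar\tau=\tau(X)$ and $\bar u=\slhc X$ for the SLHC estimators. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume \textup{(MLR)} and let $n\ge4$.
\begin{enumerate}
\item[(1)] \textup{(Structure.)} If $\cS$ is a single window, or if the model is a scale family and $\cS$ is arbitrary, then
\[
\rho_\cS\ \le\ \cR^*_\cS\ \le\ \cR_\cS(\bar\tau)\ \le\ \tfrac{27}{2}\,\rho_\cS .
\]
In particular $\cR_\cS(\bar\tau)\le\frac{27}2\cR^*_\cS$. For every model and every $\cS$, the same holds with $18$ in place of $27/2$.
\item[(2)] \textup{(Heights.)} For every tolerance $\varphi$ there is a nondecreasing $h:(0,\infty)\to[0,\infty]$, not depending on the data, such that $\cR_\varphi(h\circ\bar u)\le30\,\cR^*_\varphi$.
\item[(3)] \textup{(Sharpness.)} No constant smaller than $27/2$ bounds $\cR_\cS(\bar\tau)/\cR^*_\cS$ for all $n$ and all noise levels, even for log-normal noise and the single window $(1,3)$.
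\end{enumerate}
\end{theorem}

The estimator $\bar\tau$ uses only the order of the measurements, so part (1) says that one rule is nearly minimax for all models and all windows simultaneously. The lower bounds use only ultra-metrics with two values. They therefore also apply to competitors who are told that the truth is an ultra-metric. We prove (1) and (2) now. Part (3) is Proposition~\ref{prop:sharp} below.

\begin{proof}[Proof of part (1)]
The partitions $R_H$ with $|H|=k$ all have $n-k$ blocks, so a hierarchy contains at most one of them. A structure estimator thus yields a guess of $H$, which is correct whenever the estimator succeeds. Proposition~\ref{prop:lower}(a) gives $\cR^*_\cS\ge\rho_\cS$.

For the upper bound write $\rho=\rho_\cS>0$. We may assume $\rho<1$. Fix $\theta$ and $T\in\MST\theta$. List the nontrivial partitions that persist over a window in $\cS$ as $R_1,\dots,R_q$, from finest to coarsest, and choose such a window $(a_i,b_i)$ for each. If there are none, SLHC cannot fail. Let $T'$ be the set of edges of $T$ inside blocks of $R_q$, so that $|T'|\le n-2$. For $e\in T'$, let $i(e)$ be the first $i$ such that $e$ lies inside a block of $R_i$. Then $\theta_e\le a_{i(e)}$.

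Suppose that
\begin{equation}\label{eq:good}
X_e<X_f\qquad\text{whenever } e\in T'\text{ and }\theta_f\ge b_{i(e)}.
\end{equation}
An edge crossing $R_j$ crosses every $R_i$ with $i\le j$. So by~\eqref{eq:good}, every edge of $T$ inside a block of $R_j$ has a smaller measurement than every edge crossing $R_j$. These edges of $T$ connect each block, and hence $R_j\in\bar\tau$. It remains to bound the probability $P$ that~\eqref{eq:good} fails.

The variables $U_e=F_{\theta_e}(X_e)$ are independent and uniform on $(0,1)$. Let $V$ be their minimum over $E$. For $e\in T'$ put
\[
\psi_e(v)=F_{a_{i(e)}}\big(F^{-1}_{b_{i(e)}}(v)\big).
\]
This function is increasing, and $\psi_e(v)\ge v$. If the pair $e,f$ violates~\eqref{eq:good}, then stochastic monotonicity gives
\[
F^{-1}_{a_{i(e)}}(U_e)\ge X_e\ge X_f\ge F^{-1}_{b_{i(e)}}(U_f),
\]
so $U_e\ge\psi_e(U_f)\ge U_f$. Since $f\ne e$, it follows almost surely that $e$ does not attain the minimum $V$ and that $U_e\ge\psi_e(V)$.

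Condition on $V=v$ and on the edge attaining it. The other $U_e$ are then independent and uniform on $(v,1)$. The conditional probability of a violation is therefore at most
\[
1-\prod_{e\in T'}\Big(1-\frac{1-\psi_e(v)}{1-v}\Big)\ \le\ \frac1{1-v}\Big(1-\prod_{e\in T'}\psi_e(v)\Big).
\]
The inequality holds because $c\mapsto1-\prod_e(1-c(1-\psi_e(v)))$ is concave on $[0,1/(1-v)]$ and vanishes at $0$. The density of $V$ is $M(1-v)^{M-1}$, and $M-2\ge m-1$. Hence
\[
P\le\frac Mm\int_0^1m(1-v)^{m-1}\Big(1-\prod_{e\in T'}\psi_e(v)\Big)\dd v .
\]
Substitute $z=1-(1-v)^m$ and put $y_e(z)=1-\psi_e(v)^k$. Each $y_e$ is nonincreasing, with values in $(0,1)$. Since $m(1-v)^{m-1}$ is the density of the minimum of $m$ uniform variables, we obtain
\begin{equation}\label{eq:key}
P\le\frac Mm\int_0^1\Big(1-\prod_{e\in T'}(1-y_e)^{1/k}\Big)\dd z,
\qquad
\int_0^1y_e\dd z=\rho(a_{i(e)},b_{i(e)})\le\rho .
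\end{equation}

If $\cS$ is a single window, all the $y_e$ coincide. In a scale family, $F_a(F_b^{-1}(v))=F_1\big((b/a)F_1^{-1}(v)\big)$ increases with $b/a$. In both cases one of the $y_e$, say $y$, dominates the others. The first integrand in~\eqref{eq:key} is then at most $1-(1-y)^{(n-2)/k}\le(n-2)y/k$, and Lemma~\ref{lem:arith} gives $P\le\frac{27}2\rho$.

In general, split the integral at $z=\rho$. The interval $(0,\rho)$ contributes at most $\rho$. On $(\rho,1)$ the integrand is at most
\[
-\frac1k\sum_{e\in T'}\log(1-y_e)\le\frac1k\sum_{e\in T'}\frac{y_e}{1-y_e}.
\]
Put $c=y_e(\rho)<1$. Then $y_e\ge c$ on $(0,\rho)$ and $y_e\le c$ on $(\rho,1)$, so
\[
\int_\rho^1\frac{y_e}{1-y_e}\dd z\le\frac1{1-c}\int_\rho^1y_e\dd z\le\frac{\rho-c\rho}{1-c}=\rho .
\]
Thus $P\le\frac Mm\big(1+\frac{n-2}k\big)\rho\le18\rho$.
\end{proof}

\begin{proof}[Proof of part (2)]
Let $\delta=\cR^*_\varphi$. We may assume $\delta<1/3$. Put
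\[
\gamma_+=(1-3\delta)^{1/k},\qquad \gamma_-=1-(1-3\delta)^{1/m}.
\]
Suppose $\varphi_+(a)<\varphi_-(b)$, which forces $a<b$. Any estimate $\hat u$ of $\theta^H$ that is within tolerance determines $H=\{e:\hat u_e\le\varphi_+(a)\}$. By Proposition~\ref{prop:lower}(b), there is $t\in[0,\infty]$ with $F_a(t)^k(1-F_b(t))^m\ge1-3\delta$. In particular $F_a(t)\ge\gamma_+$ and $F_b(t)\le\gamma_-$. No $x$ can then satisfy both $F_a(x)<\gamma_+$ and $F_b(x)>\gamma_-$, as the first requires $x<t$ and the second $x>t$. We have shown that, for all $a,b,x>0$,
\begin{equation}\label{eq:compat}
F_a(x)<\gamma_+\ \text{ and }\ F_b(x)>\gamma_-\quad\Longrightarrow\quad\varphi_-(b)\le\varphi_+(a).
\end{equation}

Define $h(x)=\sup\{\varphi_-(b):F_b(x)>\gamma_-\}$, with $\sup\varnothing=0$. This function is nondecreasing. Fix $\theta$ and $T\in\MST\theta$, and again let $U_e=F_{\theta_e}(X_e)$. If $U_e>\gamma_-$, then $h(X_e)\ge\varphi_-(\theta_e)$ by definition. If $U_e<\gamma_+$, then $h(X_e)\le\varphi_+(\theta_e)$ by~\eqref{eq:compat}. By Lemma~\ref{lem:sandwich}, $h\circ\bar u$ is within tolerance provided that $U_e>\gamma_-$ on $E$ and $U_e<\gamma_+$ on $T$. The probability that this fails is at most
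\[
\big[1-(1-3\delta)^{M/m}\big]+\big[1-(1-3\delta)^{(n-1)/k}\big]\le3\delta\Big(\frac Mm+\frac{n-1}k\Big)\le30\delta .\qedhere
\]
\end{proof}

\subsection{Exponential Families and the Partial Likelihood}

Let $\hat\theta(x)$ be the MLE of one distance from one measurement $x$, and let $g(x)=G_{\hat\theta(x)}(x)$. Theorem~3.3 of~\cite{Z1} assumes that $\hat\theta$ is strictly increasing and that $g$ is strictly decreasing.

Consider the families $G_a(x)=G(x)\exp\{C(a)S(x)-B(C(a))\}$ of~\cite[Section~3.2.3]{Z1}, with $G>0$. There $C$ is smooth and one-to-one, and the MLE solves $B'(C(\hat\theta(x)))=S(x)$. The function $B$ is convex. So if $\hat\theta$ is increasing, then $S$ is monotone in the same direction as $C$, and this gives (MLR). For these families, Theorem~\ref{thm:main} therefore needs no condition on $g$.

By contrast, the condition on $g$ cannot be removed from the partial likelihood theorem. The MPPLE selects a spanning tree maximizing $\prod_{e\in T}g(x_e)$ and gives its edges the lengths $\hat\theta(x_e)$. Suppose $x<x'$ and $g(x)\le g(x')$, and let the data be $x$ on one edge and $x'$ on all others. Then a tree avoiding that edge is a maximizer. It yields a constant ultra-metric, whose structure differs from that of SLHC. An example is the model $\omega(X_e)\sim\mathcal N(\omega(\theta_e),\sigma^2)$ with $\omega(x)=x^2+\log x$. It satisfies (MLR), while $g(x)\propto2x+1/x$ is not decreasing.

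Outside exponential families, the hypotheses of~\cite{Z1} imply neither (MLR) nor any bound of the kind in Theorem~\ref{thm:main}. To see this, put $\mu=\log\theta_e$ and let $\log X_e$ have density
\[
y\longmapsto\frac\eta\epsilon\Big(1-\frac{|y-\mu|}\epsilon\Big)_++(1-\eta)\,\phi_\sigma(y+\mu),
\]
where $\phi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density. Given $\eta$ and $\sigma$, take $\epsilon$ so small that the height and slope of the first term exceed $\max\phi_\sigma+2\max|\phi_\sigma'|$. Then $\hat\theta(x)=x$, and $g(e^y)=e^{-y}(\eta/\epsilon+(1-\eta)\phi_\sigma(2y))$ is strictly decreasing. As $\eta,\sigma\to0$, however, $X_e\theta_e\to1$ in probability, uniformly in $\theta$. For a fixed window the risk of $\tau(1/X)$ tends to $0$, while that of $\tau(X)$ tends to $1$, as one sees at $\theta^H$ with $|H|=1$.

\subsection{The Log-Normal Example}

The example of~\cite[Section~3.2.4]{Z1} is
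\begin{equation}\label{eq:lognormal}
\log X_e=\log\theta_e+\sigma\xi_e,\qquad \xi_e\sim\mathcal N(0,1)\text{ independent}.
\end{equation}
It is a scale family satisfying (MLR), and it is already extremal for Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:sharp}
In the model~\eqref{eq:lognormal} with $\cS=\{(1,3)\}$,
\[
\lim_{n\to\infty}\ \liminf_{\sigma\to0}\ \frac{\cR_\cS(\bar\tau)}{\cR^*_\cS}=\frac{27}2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. The constant has a geometric meaning. SLHC can be misled by an inversion between any of about $n$ tree edges and any of about $n^2/2$ crossing edges. The triangle inequality exposes such an inversion unless it breaks one two-point cluster and creates another, and at most about $n^3/27$ inversions are of that kind.

\section{Consistency as the Number of Points Grows}\label{sec:cons}

Suppose now that each distance is measured $N=N(n)$ times, independently, in the model~\eqref{eq:lognormal} with $\sigma$ fixed and known. The geometric means of the measurements on each edge are the edgewise MLEs. They are sufficient, and they follow~\eqref{eq:lognormal} with $\sigma$ replaced by
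\[
s=\sigma/\sqrt N .
\]
We denote them by $X$. Then $\bar u=\slhc X$ is the estimator shown in~\cite[Theorem~4.2]{Z1} to be consistent for fixed $n$. All limits in this section are as $n\to\infty$.

\begin{theorem}\label{thm:rates}
Let $N=N(n)$ and $\Delta=\Delta(n)>0$ be arbitrary, and fix $\epsilon>0$.
\begin{enumerate}
\item[(1)] If $\Delta\ge(2+\sqrt2+\epsilon)s\sqrt{\log n}$, then $\cR_{\cS_\Delta}(\bar\tau)\to0$. If $\Delta\le(2+\sqrt2-\epsilon)s\sqrt{\log n}$, then $\cR^*_{\cS_\Delta}\to1$.
\item[(2)] We have
\[
\inf_{\hat u}\sup_\theta\ \EE_\theta\|\log\hat u-\log\slhc\theta\|_\infty=\Big(1+\frac1{\sqrt2}+o(1)\Big)s\sqrt{\log n}.
\]
This is attained by $e^c\bar u$ with $c=(1-1/\sqrt2)s\sqrt{\log n}$. For $\bar u$ itself the supremum is $(2+o(1))s\sqrt{\log n}$.
\end{enumerate}
In particular, for this loss SLHC is uniformly consistent if $N/\log n\to\infty$, and otherwise no estimator is.
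\end{theorem}

\begin{proof}
Let $Z_j$ denote the maximum of $j$ independent standard normal variables. We use the standard facts that $Z_j/\sqrt{2\log j}\to1$ in probability and that $\PP(Z_j>\sqrt{2\log j}+t)\le e^{-t^2/2}$ for $t\ge0$. With $Z_k$ and $Z'_m$ independent,
\[
\rho_{\cS_\Delta}=\rho(1,e^\Delta)=\PP(Z_k+Z_m'>\Delta/s).
\]
Since $\log k\sim\log n$ and $\log m\sim2\log n$, part (1) follows from Theorem~\ref{thm:main}(1).

For the window $(1,e^\Delta)$, an estimate of $\theta^H$ with loss below $\Delta/2$ determines $H$. By Proposition~\ref{prop:lower}(a), the minimax expected loss is at least $\frac\Delta2\rho(1,e^\Delta)$. Taking $\Delta=(2+\sqrt2-\epsilon)s\sqrt{\log n}$ and letting $\epsilon\to0$ gives the lower bound in (2). For the upper bounds, Lemma~\ref{lem:sandwich} gives, for $T\in\MST\theta$ and in every coordinate,
\[
-s\max_{e\in E}(-\xi_e)\le\log\bar u-\log\slhc\theta\le s\max_{e\in T}\xi_e .
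\]
The expected excesses of these two maxima over $2\sqrt{\log n}$ and $\sqrt{2\log n}$, respectively, are $O(1)$. This gives the upper bounds for $\bar u$ and $e^c\bar u$. Finally, at $\theta\equiv1$ the smallest entry of $\log\bar u$ is $s\min_e\xi_e$, which gives the matching lower bound for $\bar u$.
\end{proof}

We turn to the full likelihood of~\cite[Sections~3.2.1 and~3.2.2]{Z1}. Let $p(x|T,u)$ be the average of the density of the data over $\theta$ uniform in $C(T,u)$. Their integrated likelihood and its profile version are
\begin{equation}\label{eq:full}
p(x|u)=\frac{\sum_{T\in\MST u}\Vol\,C(T,u)\;p(x|T,u)}{\sum_{T\in\MST u}\Vol\,C(T,u)},
\qquad
\mathcal L_{pr}(u;x)=\max_{T\in\MST u}p(x|T,u).
\end{equation}
To avoid questions of existence and uniqueness, call an ultra-metric a \emph{full MLE} if its likelihood is at least $e^{-n}$ times the supremum. This includes every exact maximizer.

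\begin{theorem}\label{thm:mle}
Suppose $N/\log n\to\infty$ and $N=o(n/\log n)$. The following hold for either likelihood in~\eqref{eq:full}.
\begin{enumerate}
\item[(1)] For any true metrics $\theta^*$ with values in $[1,3/2]$, with probability tending to one every full MLE $\hat u$ satisfies $\|\hat u-\slhc{\theta^*}\|_\infty>1/10$.
\item[(2)] There are true metrics $\theta^*$ with values in $\{1,3/2,2\}$, and partitions $R^*$ persisting over $(1,3/2)$, such that with probability tending to one no full MLE has $R^*$ in its structure.
\end{enumerate}
\end{theorem}

In the same situations, Theorem~\ref{thm:rates} shows that $\|\bar u-\slhc{\theta^*}\|_\infty\to0$ in probability and that $\PP(R^*\in\bar\tau)\to1$. The proof of Theorem~\ref{thm:mle} is in Appendix~\ref{app:mle}. The failure is in the spirit of Neyman and Scott~\cite{NS}. The fibers have dimension about $n^2/2$, so dividing by their volume rewards ultra-metrics with small fibers by a factor exponential in $n^2$. The $n-1$ measurements along the tree are too few to offset this.

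\section{Conclusion}\label{sec:concl}

Under a monotone likelihood ratio, everything that SLHC ignores is worth at most a universal factor in the worst-case probability of error. For one window, and for scale families, the best such factor is exactly $27/2$. The heights of SLHC should be recalibrated, and for log-normal noise a single multiplicative correction makes them asymptotically minimax. Integrating the likelihood uniformly over the fibers of SLHC can destroy consistency.

These are statements about the class of all metrics. On smaller classes, such as hierarchies with large homogeneous clusters, other methods can be much better~\cite{GPL}. We do not claim that the constants $18$ and $30$ are optimal. Theorem~\ref{thm:mle} concerns the likelihoods of~\cite{Z1} and does not cover the estimator of~\cite{Z2}, which also integrates out the heights.

\appendix

\section{Proof of Lemma~\ref{lem:arith}}\label{app:arith}

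Write $n=6k+r$ with $k\ge1$ and $-2\le r\le3$. The first inequality says that
\[
27k(n-2k)(n-2k-1)-2n(n-1)(n-2)=108k^2-(9r^2-45r+24)k-2r(r-1)(r-2)
\]
is nonnegative. At $k=1$ the right side equals $6,42,84,120,138,126$ for $r=-2,\dots,3$. It increases for $k\ge1$, since $9r^2-45r+24\le150$.

The second expression is the first multiplied by $1+k/(n-2)$. This factor is at most $4/3$ for $n\ge5$, and for $n=4$ the expression equals $18$.

For $n=4,\dots,9$ the third expression equals $6+3$, $\frac{10}3+4$, $\frac52+5$, $\frac{21}{10}+6$, $\frac{28}{15}+7$ and $\frac{12}7+8$. For $n\ge10$ we have $k\ge2$, so $(n-1)/k\le7$. Also $n-2k\ge(2n-2)/3$, so $M/m\le9n/(4n-10)\le3$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Fix $n$ and let $\sigma\to0$. Put $\Delta=\log3$, and let
\[
p=\PP(A>B)=\exp\big(-(1+o(1))\Delta^2/4\sigma^2\big)
\]
for independent $A\sim G_1$ and $B\sim G_3$. The chi-square tail gives $\PP(\sigma\|\xi\|_2\ge d)=\exp(-(1+o(1))d^2/2\sigma^2)$. Hence
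\begin{equation}\label{eq:far}
\PP(\sigma\|\xi\|_2\ge d)=o(p)\qquad\text{for each fixed }d>\Delta/\sqrt2 .
\end{equation}

\subsection{An Estimator That Uses the Triangle Inequality}

For a partition $R$, let $\Theta_R\subset\mathbb R^E$ be the nonempty set of vectors $\log\theta$, where $\theta$ is a metric for which $R$ persists over $(1,3)$. Call $R$ and $R'$ \emph{adjacent} if $R'$ arises from $R$ by splitting a two-point block $e$ and then joining two singletons into a block $f\ne e$. This relation is symmetric. If $R$ has $j$ two-point blocks, the number of partitions adjacent to it is at most
\begin{equation}\label{eq:degree}
j\binom{n-2j+2}2\le\frac{j(n+2-2j)^2}2\le\frac{(n+2)^3}{27}.
\end{equation}

We claim that if $R$ and $R'$ are incomparable and not adjacent, then
\begin{equation}\label{eq:sep}
\operatorname{dist}(\Theta_R,\Theta_{R'})^2\ge2\Delta^2+\log^2(3/2).
\end{equation}
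Take $\log\theta\in\Theta_R$ and $\log\theta'\in\Theta_{R'}$. Some block of $R$ is cut by $R'$. Each such block contains an edge $xy$ that crosses $R'$ and has $\theta_{xy}\le1$. Since $\theta'_{xy}\ge3$, this edge contributes at least $\Delta^2$ to $\|\log\theta-\log\theta'\|_2^2$. If the block has at least three points, it contains a third point $z$ within $\theta$-distance $1$ of $x$ or $y$. Then $\theta_{xz},\theta_{yz}\le2$ by the triangle inequality. One of $xz,yz$ crosses $R'$ and contributes a further $\log^2(3/2)$ or more.

The same reasoning applies with $R$ and $R'$ exchanged, and it involves a disjoint set of edges. So~\eqref{eq:sep} holds unless $R'$ cuts exactly one block $e$ of $R$, $R$ cuts exactly one block $f$ of $R'$, and both blocks have two points. In that case the common refinement of $R$ and $R'$ is both $R$ with $e$ split and $R'$ with $f$ split, so the partitions are adjacent. This proves the claim.

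We build an estimator from pairwise tests, in the manner of Le Cam and Birg\'e~\cite{B}. For adjacent partitions, with $e$ and $f$ as above, say that $R$ \emph{beats} $R'$ if $X_e<X_f$. For other incomparable partitions, say that $R$ beats $R'$ if $\log X$ is strictly closer to $\Theta_R$ than to $\Theta_{R'}$. Output every partition that beats all partitions incomparable with it. Two partitions cannot beat each other, so the output is a hierarchy.

Suppose $\log\theta\in\Theta_R$. Then $R$ fails to beat a given adjacent partition with probability at most $p$, because $\theta_e\le1$ and $\theta_f\ge3$. If it fails to beat any other incomparable $R'$, then $\sigma\|\xi\|_2\ge\frac12\operatorname{dist}(\Theta_R,\Theta_{R'})$. By~\eqref{eq:far} and~\eqref{eq:sep} this has probability $o(p)$, uniformly in $\theta$. With~\eqref{eq:degree} we obtain
\begin{equation}\label{eq:tournament}
\cR^*_\cS\le\Big(\frac{(n+2)^3}{27}+o(1)\Big)p .
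\end{equation}

\subsection{A Hard Metric for SLHC}

Let $R$ have $q=\lfloor\sqrt n\rfloor$ blocks of sizes as equal as possible, and let $M'$ be the number of edges crossing it. Choose a spanning star in each block. Let $\theta$ be $1$ on the star edges, $2$ on the other edges inside blocks, and $3$ on crossing edges. This is a metric, and $R$ persists over $(1,3)$.

For a star edge $e$ and a crossing edge $f$, let $\Omega_{ef}=\{X_f<\min(X_e,1.9)\}$. Let $\Omega$ be the event that all edges with $\theta$-length $2$ have measurements above $1.9$. It is independent of the family $(\Omega_{ef})$, and its probability tends to one. On $\Omega\cap\Omega_{ef}$, every edge from the leaf of $e$ to the rest of its block has a larger measurement than $f$. Hence $R\notin\bar\tau$.

In logarithmic coordinates $y=\log X$, the half-space $\{y_e\ge y_f\}$ has probability $p$ and lies at distance $\Delta/\sqrt2$ from $\log\theta$. Its unique nearest point has $y_e=y_f=\log\sqrt3$ and agrees with $\log\theta$ elsewhere. The closed subset on which $y_f\ge\log1.9$ omits this point, so it is strictly farther away. By~\eqref{eq:far}, $\PP(\Omega_{ef})=(1-o(1))p$. Distinct pairs $(e,f)$ have distinct nearest points, so the intersection of two of the half-spaces is also strictly farther away and has probability $o(p)$. Bonferroni's inequality now gives
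\[
\cR_\cS(\bar\tau)\ge\big((n-q)M'-o(1)\big)p .
\]
Together with~\eqref{eq:tournament}, this yields
\[
\liminf_{\sigma\to0}\frac{\cR_\cS(\bar\tau)}{\cR^*_\cS}\ge\frac{27(n-q)M'}{(n+2)^3}.
\]
Since $M'\sim n^2/2$, the right side tends to $27/2$ as $n\to\infty$. Theorem~\ref{thm:main}(1) gives the opposite inequality. \qed

\section{Proof of Theorem~\ref{thm:mle}}\label{app:mle}

The hypotheses give $s^2\log n\to0$ and $\log(1/s)/(ns^2)\to0$. Write $\log x_e=\log\theta^*_e+s\xi_e$. We work on the event
\[
\max_e|\xi_e|\le3\sqrt{\log n},\qquad\sum_e\xi_e^2\le n^2,
\]
whose probability tends to one. On this event $x_e/\theta^*_e\to1$ uniformly in $e$. Put
\[
K_e(t)=\exp\big(-\log^2(t/x_e)/2s^2\big)\le1 .
\]
Up to a factor depending only on the data, $p(x|T,u)$ equals
\[
\Lambda_T(u)=\frac1{\Vol\,C(T,u)}\int_{C(T,u)}\prod_{e\in E}K_e(\theta_e)\dd\theta .
\]
Let $\Lambda(u)$ be either the volume-weighted mean or the maximum of $\Lambda_T(u)$ over $T\in\MST u$, as in~\eqref{eq:full}. Throughout, $n$ is large.

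\subsection{Heights}

Since $\slhc{\theta^*}$ has values in $[1,3/2]$, it suffices to show that no ultra-metric $u$ with values in $[0.9,1.6]$ is a full MLE. We compare $u$ with $\lambda u$, where $\lambda=0.95$. The two have the same MSTs, and $C(T,\lambda u)=\lambda C(T,u)$. All volumes are thus multiplied by $\lambda^D$, and the weights in~\eqref{eq:full} are unchanged.

In the coordinates off $T$,
\[
C(T,u)\subseteq\prod_{e\notin T}[u_e,\infty),\qquad C(T,\lambda u)\supseteq\prod_{e\notin T}[u_e,1.7].
\]
The second inclusion holds because the weights concerned have all their values in $[0.855,1.7]$ and are therefore metrics. We have $x_e\in[0.9,1.6]$, so the substitution $t\mapsto17t/16$ gives
\[
\int_{1.7}^\infty K_e\le\eta\int_{1.6}^\infty K_e,\qquad
\eta=\tfrac{17}{16}\exp\big(-\log^2(17/16)/2s^2\big)\to0 .
\]
Hence $\int_{u_e}^{1.7}K_e\ge(1-\eta)\int_{u_e}^\infty K_e$. For $e\in T$ we have $|\log(\lambda u_e/x_e)|<1$, so $K_e(\lambda u_e)\ge e^{-1/s^2}K_e(u_e)$. Therefore, for every $T$,
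\[
\frac{\Lambda_T(\lambda u)}{\Lambda_T(u)}\ge\Big(\frac{1-\eta}\lambda\Big)^De^{-n/s^2}
=\exp\Big(\big(\tfrac12\log(1/\lambda)-o(1)\big)n^2\Big)>e^n .
\]
It follows that $\Lambda(\lambda u)>e^n\Lambda(u)$, which proves part (1).

\subsection{Structure}

Let $j=\lfloor n/8\rfloor$ and write $O=\{p_1,q_1,\dots,p_j,q_j\}\sqcup Z$. Define
\[
\theta^*_{p_iq_i}=1,\qquad\theta^*_{p_iz}=2\quad(z\in Z),\qquad\theta^*_e=3/2\quad\text{otherwise}.
\]
This is a metric. The partition $R^*$ into the pairs $\{p_i,q_i\}$ and the singletons of $Z$ persists over $(1,3/2)$. We will show that
\begin{equation}\label{eq:two}
\sup_{u:\,R^*\in\tau(u)}\Lambda(u)\le s^{(9/32-o(1))n^2},
\qquad
\sup_u\Lambda(u)\ge s^{(25/128+o(1))n^2}.
\end{equation}
Since $25/128<9/32$ and $s\to0$, this proves part (2).

\paragraph{The upper bound in \eqref{eq:two}.}
Suppose $R^*\in\tau(u)$, let $T\in\MST u$, and put $t=\max_iu_{p_iq_i}$. All entries of $u$ other than the $u_{p_iq_i}$ exceed $t$. In particular each $p_iq_i$ belongs to $T$.

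First suppose $t\le1/4$. Every $\theta\in C(T,u)$ then has $|\theta_{p_iz}-\theta_{q_iz}|\le1/4$ for all $i$ and all $z\in Z$. So $\theta_{p_iz}\le15/8$ or $\theta_{q_iz}\ge13/8$, while $x_{p_iz}\to2$ and $x_{q_iz}\to3/2$. Each of these $j|Z|$ disjoint pairs of edges contributes a factor of at most $e^{-c/s^2}$ to the integrand, for an absolute constant $c>0$. Thus $\Lambda_T(u)\le e^{-cj|Z|/s^2}\le s^{n^2}$.

Now suppose $t>1/4$. Let $I$ be the set of edges inside $Z$ that are not in $T$, so that $|I|=(9/32+o(1))n^2$. By~\eqref{eq:cube}, $C(T,u)$ contains the cube $Q=u+[0,1/4]^I$. We use an elementary form of an argument of Rogers and Shephard~\cite{RS}. Let $C'$ be any nonempty slice of $C(T,u)$ obtained by fixing the coordinates in $I$. By convexity $C(T,u)$ contains $\frac12(C'+Q)$, a product set of volume $2^{-D}4^{-|I|}\Vol_{D-|I|}(C')$. So under the uniform law on $C(T,u)$, the marginal density of $(\theta_e)_{e\in I}$ is at most $2^D4^{|I|}\le8^D$. Bounding $K_e$ by $1$ for $e\notin I$, we get
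\[
\Lambda_T(u)\le8^D\prod_{e\in I}\int_0^\infty K_e
=8^D\prod_{e\in I}\big(\sqrt{2\pi}\,s\,x_ee^{s^2/2}\big)\le s^{(9/32-o(1))n^2}.
\]
Both bounds are uniform in $u$ and $T$.

\paragraph{The lower bound in \eqref{eq:two}.}
Choose $\lfloor|Z|/2\rfloor$ disjoint edges inside $Z$, which we call \emph{twin} edges. Let $\theta'$ equal $s$ on the twin edges and $\theta^*$ elsewhere. A triangle containing a twin edge has sides $s,d,d$ with $d\ge3/2$. Any other triangle has sides in $\{1,3/2,2\}$, at most one of which is $1$. So $\theta'$ satisfies every triangle inequality with slack at least $s$. Put $u'=\slhc{\theta'}$. It equals $s$ on the twin edges and has values in $[1,3/2]$ elsewhere, so the twin edges lie in every MST of $u'$.

Take $T_0\in\MST{\theta'}$. Because of the slack, $C(T_0,u')$ contains the cube $\theta'+[0,s]^{E\setminus T_0}$. On this cube, every edge that is not a twin edge has $|\log(\theta_e/x_e)|\le s(1+|\xi_e|)$, and hence $K_e(\theta_e)\ge e^{-1-\xi_e^2}$. The product of these factors is at least $e^{-2n^2}=s^{o(n^2)}$. The twin edges contribute
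\[
\exp\big(-O(n\log^2(1/s)/s^2)\big)=s^{o(n^2)},
\]
since $\log(1/s)/(ns^2)\to0$. Therefore
\begin{equation}\label{eq:num}
\int_{C(T_0,u')}\prod_eK_e(\theta_e)\dd\theta\ge s^{D+o(n^2)}.
\end{equation}

It remains to bound the volumes from above. Root any $T\in\MST{u'}$. For a vertex $v$ other than the root, let $v^-$ be its parent and let $\ell_v=u'_{vv^-}\le3/2$. At the root put $\ell_v=\infty$. If $vw\notin T$ and $v$ is not the root, then $|\theta_{vw}-\theta_{v^-w}|\le\ell_v$ on $C(T,u')$. Order the edges off $T$ by the sum of the depths of their ends. Given the earlier coordinates, each $\theta_{vw}$ is then confined to an interval of length $2\min(\ell_v,\ell_w)$.

Exactly $\lfloor|Z|/2\rfloor$ vertices have $\ell_v=s$. Let $n'=(5/8+o(1))n$ be the number of other vertices. All the intervals have length at most $3$, and all but at most $\binom{n'}2$ of them have length $2s$. By Fubini's theorem,
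\[
\Vol\,C(T,u')\le3^Ds^{D-\binom{n'}2}.
\]
There are at most $n^{n-2}$ spanning trees. Together with~\eqref{eq:num}, this shows that the volume-weighted mean of the $\Lambda_T(u')$ is at least
\[
s^{\binom{n'}2+o(n^2)}=s^{(25/128+o(1))n^2}.
\]
The maximum of the $\Lambda_T(u')$ is at least their mean, so~\eqref{eq:two} holds for both likelihoods. \qed

\end{document}
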